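# THE NEWTON MATRIX OF PENALIZED SIGNORINI CONTROL PROBLEMS AT A REGULAR CONTACT SET

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Path following for penalized optimal control of contact problems needs a regular Newton matrix. The known sufficient condition is a sign condition on the adjoint state, and it is violated in computations. We determine what decides regularity for large penalty parameters. We work in function space and consider Signorini's problem of homogeneous isotropic elasticity in two and three dimensions, with a tracking functional and volume forces as controls. The contact boundary lies inside a flat face. The limit state is assumed to be strictly complementary and to have a regular free boundary. We prove that the reduced Hessians at stationary points converge in operator norm. The second derivative of the penalty concentrates on the free boundary and leaves an explicit term, which is built from stress intensity factors and does not depend on the penalty function. The Newton matrices are uniformly invertible if and only if the limit operator is injective. The same operator characterizes quadratic growth for the unregularized problem, and quadratic growth yields a locally unique differentiable path. No sign condition is needed.

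## 1. INTRODUCTION

Optimal control problems with contact conditions are often solved by replacing the variational inequality with a penalized equation. One applies Newton's method to the optimality system and increases the penalty parameter $\gamma$. Rademacher and Rosin [14] build an adaptive algorithm for Signorini's problem on this idea. To differentiate the solution with respect to $\gamma$, they need the Newton matrix to be regular. They ensure this by their Assumption 4.1.1, which in function space amounts to a sign condition on the adjoint state wherever the body penetrates the obstacle. They report that the assumption fails in their experiments, although the error balancing works.

This raises the question of the present article: *which property of the unregularized problem decides whether the Newton matrix stays regular as $\gamma\to\infty$?*

The matrix contains the second derivative of the penalty, multiplied by the adjoint state. This coefficient has no sign, and it has no counterpart in the Lagrangian of the limit problem, whose state equation is linear. We show that its contribution to the reduced Hessian converges in operator norm to

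$$
h\mapsto-\frac{\pi}{6\kappa}\int_\Sigma\frac{K_p\,(Kh)^2}{a}\,\mathrm d\mathcal H^{d-2}.
$$

Here $\Sigma$ is the boundary of the contact set and $\kappa$ is an elastic constant. At distance $t$ from $\Sigma$, the gap behaves like $a\,t^{3/2}$. The normal traces of the adjoint state and of the linearized state behave like $K_p\,t^{1/2}$ and $(Kh)\,t^{1/2}$.

The result holds for the continuous problem, for a contact boundary inside a flat face, and at controls which are regular in the sense of Definition 2.1. In this setting it gives necessary and sufficient conditions for uniform regularity of the Newton matrix and for quadratic growth.

The closest earlier work concerns the scalar obstacle problem. Sufficient second order conditions, which restrict the signs of the multipliers, and the regularization path are studied in [9, 10]. Convergence rates are given in [17], and the assumption used in [14] goes back to [11]. Christof and Wachsmuth [6] show by examples that the obstacle constraint causes additional curvature, and they leave its analysis open. Surface terms of a related kind occur in bang-bang control [5]. Second order expansions of the free boundary in the classical obstacle problem are derived in [19]. For the first order theory we refer to [12] and, for Signorini's problem, to [3]. We are not aware of an earlier limit theorem for the penalized Hessians of Signorini control problems.

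Our proof does not resolve the boundary layer of the penalized state. We pass to scalar problems by an observation of Schumann [18], see also Rüland and Shi [16]. We then compare the adjoint state with a tangential derivative of the state, using a boundary Harnack inequality that is uniform over all nonnegative Robin coefficients. The barrier behind it and the use of such quotients come from the regularity theory of thin obstacles [1]. Related uniform inequalities for jump processes are proved in [4]. After this comparison, the critical term is given by a Rellich identity, which is the $J$-integral of fracture mechanics [15].

Section 2 states the problem. Section 3 contains the scalar reduction and the uniform estimates. The limit of the Hessians is computed in Section 4. In Section 5 we treat the Newton matrix, the path and an example. One technical proof is placed in the appendix.

## 2. PROBLEM FORMULATION

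### 2.1. Signorini's problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, clamped on a boundary part $\Gamma_D$ of positive measure. Points are written as $X=(x,y)$ with $x\in\mathbb R^{d-1}$. Let $\Gamma\subset\{y=0\}$ be a relatively open part of $\partial\Omega\setminus\overline{\Gamma_D}$, near each point of which $\Omega$ coincides with $\{y>0\}$. The contact boundary is an open set $\Gamma_C\Subset\Gamma$, and the initial gap is $\psi\in C^3(\mathbb R^{d-1})$.

We set $V=\{w\in H^1(\Omega)^d: w=0\text{ on }\Gamma_D\}$ and $V^0=L^2(\Omega)^d$. The norm and scalar product of $V^0$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The normal trace on $\Gamma$ is $\tau w=-w_d$. The elasticity operator is

$$
\langle Au,w\rangle=\int_\Omega\mathbb C\varepsilon(u):\varepsilon(w),\qquad \mathbb C\varepsilon=\lambda_m\operatorname{trace}(\varepsilon)I+2\mu_m\varepsilon,
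$$

with constants $\mu_m>0$ and $\lambda_m>-\frac23\mu_m$. We abbreviate

$$
\kappa=\frac{\lambda_m+2\mu_m}{2\mu_m(\lambda_m+\mu_m)}.
$$

For $q\in V^0$, the state $u=S(q)$ minimizes $\frac12\langle Au,u\rangle-(q,u)$ subject to $\tau u\le\psi$ on $\Gamma_C$. It satisfies $Au+\tau^*\lambda=q$ with a contact pressure $\lambda\ge0$.

### 2.2. Optimization problem and regularization

For $\alpha>0$ we consider

$$
\min_{q\in V^0}\ f(q)=\tfrac12\|S(q)-u_D\|^2+\tfrac\alpha2\|q-q_D\|^2. \tag{P}
$$

We assume $u_D\in L^6(\Omega)^d$, $q_D\in H^1(\Omega)^d$ and, for some $\sigma\in(0,\frac12]$,

$$
\int_{\Omega\cap B_r(x)}|\nabla q_D|^2\le Cr^{d-2+2\sigma}\qquad(x\in\overline{\Gamma_C},\ 0<r\le1). \tag{1}
$$

Every $q_D\in W^{1,s}(\Omega)^d$ with $s>d$ satisfies (1).

The penalty is $\beta_\gamma(t)=\beta(\gamma t)$, where $\beta\in C^2(\mathbb R)$ is convex and

$$
\beta=0\text{ on }(-\infty,0],\qquad\beta>0\text{ on }(0,\infty),\qquad\beta''(t)\le C\min\{t,\beta'(t)\}\text{ for }t\ge1. \tag{2}
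$$

The choice in [14] is $\beta(t)=\max(t,0)^3$. The penalized state $u=S_\gamma(q)$ solves

$$
Au+\tau^*\beta_\gamma(v)=q,\qquad v=\tau u-\psi.
$$

All penalty terms are extended by zero outside $\Gamma_C$. Replacing $S$ by $S_\gamma$ in (P) defines $f_\gamma$.

It is standard that the maps $S_\gamma:V'\to V$ are Lipschitz uniformly in $\gamma$ and that $S_\gamma(q)\to S(q)$ in $V$, cf. [13] and [14, Section 3.1]. Since $V^0\subset V'$ is compact, $f_\gamma\to f$ uniformly on bounded sets.

The trace maps $V$ into $L^4(\Gamma_C)$. Hence $f_\gamma$ is of class $C^2$, by (2) and the implicit function theorem. Put

$$
L=A+\tau^*\beta_\gamma'(v)\tau,\qquad p=L^{-1}(u-u_D).
$$

The gradient is $f_\gamma'(q)=p+\alpha(q-q_D)$, and the Hessian $H_\gamma(q):V^0\to V^0$ is given by

$$
(H_\gamma(q)h,h)=\alpha\|h\|^2+\|L^{-1}h\|^2-\int_{\Gamma_C}\beta_\gamma''(v)\,\tau p\,(\tau L^{-1}h)^2. \tag{3}
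$$

In this notation, the function space version of [14, Assumption 4.1.1] is

$$
\int_{\Gamma_C}\beta_\gamma''(v)\,\tau p\,(\tau w)^2\le\|w\|^2\qquad\forall w\in V. \tag{4}
$$

We do not assume (4).

### 2.3. Regular contact

**Definition 2.1.** *A control $\bar q\in H^1(\Omega)^d$ with state $\bar u$ and pressure $\bar\lambda$ is called regular if $\bar v=\tau\bar u-\psi$ is continuous on $\Gamma$ and the following conditions hold.*

1. *The contact set $\mathcal A=\{x\in\overline{\Gamma_C}:\bar v(x)=0\}$ is contained in $\Gamma_C$. It is the closure of a nonempty open set of class $C^{1,\vartheta}$, $\vartheta>0$, with boundary $\Sigma$ and outer normal $\nu$.*
2. *$\bar\lambda>0$ in the interior of $\mathcal A$.*
3. *For every $x\in\Sigma$, the limit $a(x)=-\lim_{t\downarrow0}t^{-3/2}\,\bar v(x+t\nu(x))$ exists in $(0,\infty)$.*

The pressure is supported in $\mathcal A$, and it is continuous in the interior of $\mathcal A$ by elliptic regularity. For $d=2$, the set $\mathcal A$ is a finite union of intervals and integrals over $\Sigma$ are sums. The exponent $3/2$ is the one that characterizes regular free boundary points [1, 16]. Hertzian contact is the model case.

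From now on, $\bar q$ is a fixed regular control. Let $V_{\mathcal A}=\{w\in V:\tau w=0\text{ on }\mathcal A\}$. For $g\in V^0$ we define $z_g\in V_{\mathcal A}$ by

$$
\langle Az_g,w\rangle=(g,w)\qquad\forall w\in V_{\mathcal A}.
$$

Then $Az_g+\tau^*\ell=g$ for some $\ell\in H^{-1/2}(\mathbb R^{d-1})$ supported in $\mathcal A$. The adjoint state is $\bar p=z_{\bar u-u_D}$. We call $\bar q$ *stationary* if $\bar p+\alpha(\bar q-q_D)=0$. Theorem 5.2 shows that regular local minimizers are stationary.

## 3. REDUCTION TO SCALAR ROBIN PROBLEMS

Choose a Lipschitz open set $\Gamma'$ with $\Gamma_C\Subset\Gamma'\Subset\Gamma$ and $y_0\in(0,1)$ with $\overline{\Gamma'}\times(0,3y_0]\subset\Omega$. With $B_r'(x)$ denoting balls in $\mathbb R^{d-1}$, we put

$$
D=\Gamma'\times(0,y_0),\qquad Q_r(x)=B_r'(x)\times(0,r),\qquad\|F\|_{x,r}^2=\frac1{|Q_r(x)|}\int_{Q_r(x)}|F|^2.
$$

We fix $r_0$ such that $Q_{16r_0}(x)\subset D$ for all $x\in\overline{\Gamma_C}$. A vector is called horizontal if it is parallel to $\Gamma$.

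### 3.1. Reduction: known and preliminary results

The following lemma is a local form of the reduction in [18, 16].

**Lemma 3.1.** *Let $Aw+\tau^*\ell=g$ with $w\in V$, $g\in V^0$ and $\ell\in H^{-1/2}(\mathbb R^{d-1})$ supported in $\overline{\Gamma_C}$. There is a function $W\in H^1(D)$, depending linearly on $(w,g)$, such that*

$$
-\Delta W=F\text{ in }D,\qquad W=\tau w\quad\text{and}\quad\partial_yW=\kappa\ell\text{ on }\Gamma'.
$$

*It satisfies $\|W\|_{H^1(D)}\le C(\|w\|_V+\|g\|_{V'})$. Moreover, $\|F\|_{Y(D)}\le C(\|w\|_V+\|g\|_{Y(\Omega)})$ for $Y=L^2,L^6,H^1$.*

We call $W$ the *scalar representative* of $w$.

*Proof.* The equation gives $\|\ell\|_{H^{-1/2}}\le C(\|w\|_V+\|g\|_{V'})$. Let $N\ell$ be the single layer potential in $\{y>0\}$ with $-\partial_yN\ell=\ell$. Let $B\ell$ be the Boussinesq displacement (Flamant's for $d=2$) of the half-space under the outward normal traction $\ell$. Both are bounded in $H^1$ on bounded sets by $C\|\ell\|_{H^{-1/2}}$. They satisfy $\tau B\ell=\kappa N\ell$, after fixing an additive constant for $d=2$; see [8, Chapters 2 and 3] or [16, Proposition 2.1].

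The field $w^0=w+B\ell$ solves the Lamé system with force $g$ and is traction free on $\Gamma$. On $\Gamma'\times(0,2y_0)$ it therefore obeys the usual local estimates in $H^2$, $W^{2,6}$ and $H^3$. The function

$$
W(x,y)=-2w_d^0(x,y)+w_d^0(x,2y)-\kappa N\ell(x,y) \tag{5}
$$

has all the stated properties. □

### 3.2. Estimates that are uniform in the Robin coefficient

Let $c\ge0$ be a bounded function on $\Gamma'$. We study weak solutions of

$$
-\Delta W=F\text{ in }D,\qquad\partial_yW=cW\text{ on }\Gamma'. \tag{6}
$$

*No constant in this subsection depends on $c$.*

The *reference solution* $\phi$ solves (6) with $F=0$ and equals $1$ on the rest of $\partial D$. It is continuous and positive up to $\Gamma'$. For $x\in\overline{\Gamma_C}$ and $0<r\le\rho\le2r_0$ we have

$$
y\le\phi\le1,\qquad\sup_{Q_{2r}(x)}\phi\le C\phi(x,r),\qquad\frac{\phi(x,\rho)}\rho\le C\,\frac{\phi(x,r)}r. \tag{7}
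$$

The first statement is the comparison principle. The third is Harnack's inequality in the ball of radius $\rho$ around $(x,\rho)$. For the second, note that the even reflection of $\phi$ is subharmonic, so the supremum is bounded by a multiple of the mean over $Q_{3r}(x)$. For $t\le r/2$, the Poisson representation in $Q_{4r}(x)\cap\{y>t\}$ bounds the mean of $\phi(\cdot,t)$ over $B_{3r}'(x)$ by $C\phi(x,r)$. Harnack's inequality covers $t\ge r/2$.

We measure right hand sides relative to $\phi$:

$$
[F]_\phi=\|F\|_{L^2(D)}+\sup_{x\in\overline{\Gamma_C},\,r\le r_0}\frac{r^{2-\sigma}\|F\|_{x,r}}{\phi(x,r)}.
$$

Replacing $\phi$ by the function $y$ gives a Morrey norm $[F]_y$. By (7) and $\sigma\le\frac12$,

$$
[F]_\phi\le[F]_y\le C\|F\|_{L^6(D)}.
$$

Condition (1) gives $[\nabla q_D]_y<\infty$.

Our barriers use the harmonic polynomial $\Pi(X)=|x-x_1|^2-(d-1)y^2$ in a cylinder $B_r'(x_1)\times(0,r/2)$. It satisfies

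$$
\Pi\ge\tfrac{r^2}2\text{ on the side},\qquad\Pi\ge-\tfrac{r^2}2\text{ on the top},\qquad\Pi\ge0=\partial_y\Pi\text{ on the bottom}. \tag{8}
$$

In particular, it is a supersolution of the homogeneous Robin problem for every $c\ge0$.

**Lemma 3.2.** *There is $\sigma_0>0$ with the following property. Let $x\in\overline{\Gamma_C}$ and $r\le r_0$. If $W$ solves the homogeneous Robin problem in $Q_r(x)$ and $|W|\le\phi(x,r)$ there, then*

$$
\operatorname*{osc}_{Q_{\theta r}(x)}\frac W\phi\le C\theta^{\sigma_0}\qquad(0<\theta\le\tfrac12).
$$

*Proof.* We first show a comparison. Let $W_1\le1$ and $W_2\ge0$ be homogeneous solutions in $Q_\rho(x)$ with $W_2(x,\rho/2)\ge1$. Then

$$
W_1\le CW_2\quad\text{in }Q_{\rho/2}(x). \tag{9}
$$

By scaling, let $\rho=1$. Harnack's inequality gives $W_2\ge c_0>0$ on $\overline{B_{3/4}'(x)}\times[\frac18,\frac12]$, which proves (9) for $y\ge\frac18$. Let $x_1\in B_{1/2}'(x)$. By (8), the supersolution $2W_2/c_0+32\Pi-W_1$ is nonnegative on the side and top of $B_{1/4}'(x_1)\times(0,\frac18)$, hence inside. On the axis of this cylinder $\Pi\le0$, and (9) follows.

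By (9), $W/\phi$ is bounded in $Q_{r/2}(x)$. Suppose that $m_-\phi\le W\le m_+\phi$ in $Q_\rho(x)$. At the point $(x,\rho/2)$, one of the functions $W-m_-\phi$ and $m_+\phi-W$ is at least $\frac12(m_+-m_-)\phi$. By (7) and (9), this function is at least $(m_+-m_-)\phi/C$ in all of $Q_{\rho/2}(x)$. Thus halving the radius reduces the oscillation by a fixed factor. □

**Proposition 3.3.** *There is $\sigma'>0$ such that the following holds. Let $W$ solve (6) with $\|W\|_{L^2(D)}+[F]_\phi\le1$, and let $r\le r_0$. Then*

$$
\Big|\frac W\phi(x,y)-\frac W\phi(x',y')\Big|\le Cr^{\sigma'} \tag{10}
$$

*for $x,x'\in\overline{\Gamma_C}$ with $|x-x'|\le r$ and $y,y'\in[0,r]$. Moreover, $|W|\le C\phi$ on $\overline{\Gamma_C}$ and $\|\nabla W\|_{x,r}\le C\phi(x,r)/r$.*

*Proof.* The function $|W|$ is a subsolution of the Neumann problem with right hand side $|F|$. Since $d\le3$, it is bounded by $C$ on $Q_{2r_0}(x)$. Define

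$$
E(r)=\frac1{\phi(x,r)}\min_{t\in\mathbb R}\sup_{Q_r(x)}|W-t\phi|,
$$

and let $t_r$ attain the minimum. Split $W-t_r\phi=W_0+W_1$. Here $W_1$ solves the Robin problem in $Q_r(x)$ with right hand side $F$ and vanishes on the side and top. Comparison with $c=0$ gives

$$
|W_1|\le Cr^2\|F\|_{x,r}\le Cr^\sigma\phi(x,r).
$$

Lemma 3.2 applies to $W_0$. With (7) we obtain

$$
E(\theta r)\le C\theta^{\sigma_0}E(r)+C\theta^{-1}r^\sigma.
$$

Fix $0<\sigma'<\min\{\sigma_0,\sigma\}$. Iteration with a small fixed $\theta$ yields $E(r)\le Cr^{\sigma'}$.

By Harnack's inequality, $|W/\phi-t_r|\le Cr^{\sigma'}$ on $\overline{Q_r(x)}\cap\{y\ge r/4\}$. Summation over dyadic radii along the vertical lines through $x$ and $x'$ gives (10), the bound on $W/\phi$, and $|t_r|\le C$. Hence $|W|\le C\phi(x,r)$ on $Q_{2r}(x)$. The gradient bound now follows from Caccioppoli's inequality, in which the Robin term has the favorable sign. □

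The next lemma carries such bounds between a vector field and its scalar representative. It is proved in Appendix A.

**Lemma 3.4.** *In the situation of Lemma 3.1, and for horizontal unit vectors $e$,*

$$
\begin{aligned}
[\partial_eF]_\phi&\le C\big(\|w\|_V+\|g\|_{H^1}+[\nabla g]_\phi\big),\\
[\nabla w]_\phi&\le C\big(\|w\|_V+\|g\|_{L^6}+[\nabla W]_\phi\big).
\end{aligned}
$$

*The same estimates hold with $[\,\cdot\,]_y$ in place of $[\,\cdot\,]_\phi$.*

**Corollary 3.5.** *If $\sigma$ is small enough, then $[\nabla z_g]_y<\infty$ for all $g\in L^6(\Omega)^d$. In particular, $[\nabla\bar q]_y<\infty$ if $\bar q$ is stationary.*

*Proof.* The scalar representative $Z$ of $z_g$ vanishes on $\mathcal A$, satisfies the Neumann condition on $\Gamma'\setminus\mathcal A$, and has its Laplacian in $L^6$. Since $\mathcal A$ is a Lipschitz set, $Z$ is Hölder continuous up to $\Gamma'$ with an exponent independent of $g$ [20].

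Apply Caccioppoli's inequality to $Z$ if $B_{2r}'(x)$ meets $\mathcal A$, and to $Z-Z(x,0)$ otherwise. This gives $[\nabla Z]_y<\infty$ when $\sigma$ does not exceed the Hölder exponent. Lemma 3.4 completes the proof. □

Condition (1) persists when $\sigma$ is decreased. We fix $\sigma$ as in the corollary.

## 4. THE LIMIT OF THE HESSIANS

In Sections 4.1 and 4.2 we consider sequences with

$$
\gamma_k\to\infty,\qquad q_k\to\bar q\text{ in }V^0,\qquad\sup_k\|q_k\|_{H^1}<\infty. \tag{11}
$$

We write $u_k,v_k,p_k,L_k$ for the objects of Section 2.2 and set

$$
c_k=\kappa\beta_{\gamma_k}'(v_k),\qquad\beta_k''=\beta_{\gamma_k}''(v_k).
$$

Let $U_k$ and $\bar U$ be the scalar representatives of $u_k$ and $\bar u$, with $\psi(x)$ subtracted. By Lemma 3.1,

$$
-\Delta U_k=F_k\text{ in }D,\qquad U_k=v_k\quad\text{and}\quad\partial_yU_k=\kappa\beta_{\gamma_k}(v_k)\text{ on }\Gamma'. \tag{12}
$$

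The $F_k$ are bounded in $H^1(D)\subset L^6(D)$, and $U_k\to\bar U$ in $H^1(D)$.

### 4.1. Away from the free boundary

Let $\phi_k$ be the reference solution for $c_k$. Let $\bar\phi$ be the harmonic function in $D$ that vanishes on $\mathcal A$, satisfies the Neumann condition on $\Gamma'\setminus\mathcal A$, and equals $1$ on the rest of $\partial D$.

**Lemma 4.1.** *Assume (11).*

1. *On each compact subset of $\overline{\Gamma_C}\setminus\mathcal A$, we have $v_k<0$ for large $k$. Also, $c_k\in C_c^1(\Gamma_C)$ and $U_k\in H^2(D)$ for large $k$.*
2. *On each compact subset of the interior of $\mathcal A$, we have $c_k\ge\gamma_k/C$ and $\beta_k''\phi_k\le Cc_k$ for large $k$.*
3. *If $g_k\to g$ in $V^0$, then $L_k^{-1}g_k\to z_g$ in $V$. Furthermore, $\phi_k\to\bar\phi$ in $H^1(D)$ and $\int c_k\phi_k^2\to0$.*

*Proof.* (1) Both $U_k$ and $U_k^-=\max(-U_k,0)$ are subsolutions of the Neumann problem with right hand side $|F_k|$. After even reflection, each of them satisfies

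$$
W(X)\le\frac1{|B_\rho|}\int_{B_\rho(X)}W+C\rho^{3/2}. \tag{13}
$$

Near a point of $\overline{\Gamma_C}\setminus\mathcal A$, the function $\bar U$ is continuous and negative. Choosing first $\rho$ small and then $k$ large gives $v_k<0$ in a fixed neighborhood of this point.

By (13), $\beta_{\gamma_k}(v_k)$ is bounded for each $k$. So $U_k$ is Hölder continuous up to $\Gamma'$. The Neumann datum in (12) is then Hölder continuous with compact support in $\Gamma_C$, and $U_k$ is $C^1$ up to $\Gamma'$. Thus $c_k$ and $\beta_{\gamma_k}(v_k)$ belong to $C_c^1(\Gamma_C)$, and (5) gives $U_k\in H^2(D)$.

(2) Let $x_0$ be an interior point of $\mathcal A$ and put $4\eta=\kappa\bar\lambda(x_0)>0$. Near $x_0$, the function $\bar U$ is $C^1$, vanishes on $\{y=0\}$, and satisfies $\partial_y\bar U=\kappa\bar\lambda$ there. For small $r$ we therefore have $B_{4r}'(x_0)\subset\mathcal A$ and $\bar U\ge3\eta y$ in $Q_{4r}(x_0)$.

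Let $\omega_k$ be the Dirichlet Green potential of $F_k1_{Q_{4r}(x_0)}$ in the half-space. Since $|\nabla\omega_k|\le Cr^{1/2}$, we can fix $r$ so that $|\nabla\omega_k|\le\eta/2$ for all $k$.

By (13), $U_k^-\to0$ uniformly on $Q_{2r}(x_0)$. Also $U_k\to\bar U$ locally uniformly in $D$. Together these give $U_k\ge3\eta y-o(1)$ uniformly on $Q_{2r}(x_0)$.

Choose $\delta>0$ with $\kappa\beta(\delta)\le\eta/2$. For $x_1\in B_r'(x_0)$, consider

$$
\underline U=\omega_k+\eta y+\frac\delta{\gamma_k}-\frac\eta r\Pi\qquad\text{in }B_r'(x_1)\times(0,r/2).
$$

It satisfies $-\Delta\underline U=F_k$. By (8), $\underline U\le U_k$ on the side and top for large $k$, uniformly in $x_1$. On the bottom, $\partial_y\underline U\ge\eta/2\ge\kappa\beta_{\gamma_k}(\underline U)$. Comparison yields $v_k(x_1)\ge\delta/\gamma_k$. Hence $c_k\ge\kappa\beta'(\delta)\gamma_k$, and $\beta_k''\le C\gamma_kc_k$ by (2). Both bounds extend to compact subsets by covering.

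Now let $c_k\ge\gamma_k/C_1$ on a ball $B_r'(x_1)$. By (8), the function $\frac4r(y+C_1/\gamma_k)+\frac2{r^2}\Pi$ is a supersolution and is at least $1$ on the side and top of the cylinder. So $\phi_k(x_1,0)\le C/\gamma_k$, which gives $\beta_k''\phi_k\le Cc_k$.

(3) The function $z_k=L_k^{-1}g_k$ satisfies

$$
\langle Az_k,z_k\rangle+\frac1\kappa\int c_k(\tau z_k)^2=(g_k,z_k). \tag{14}
$$

By part (2), each weak limit lies in $V_{\mathcal A}$. By part (1), it satisfies the equation for $z_g$ for all test functions whose normal trace vanishes near $\mathcal A$. These are dense in $V_{\mathcal A}$, as one sees by a partition of unity and horizontal translations. So $z_k\rightharpoonup z_g$, and (14) makes the convergence strong.

The function $\phi_k$ minimizes $\int_D|\nabla\phi|^2+\int c_k\phi^2$ under its Dirichlet condition. By part (1) and density, the upper limit of these minima is at most $\int_D|\nabla\bar\phi|^2$. By part (2), weak limits vanish on $\mathcal A$. The remaining claims follow by lower semicontinuity. □

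### 4.2. Concentration on the free boundary

We use the following result of De Silva and Savin [7, Theorem 2.5]. Consider a continuous function which is even in $y$, vanishes on a slit with $C^{1,\vartheta}$ edge, and is harmonic off the slit. Let $s$ be the signed distance to the edge in $\{y=0\}$, negative on the slit. Then the quotient of the function by $\operatorname{Re}(s+i|y|)^{1/2}$ is Hölder continuous at the points of the edge, locally uniformly.

This applies to $\bar\phi$, which is continuous by [20]. It gives a continuous function $b\ge0$ on $\Sigma$ such that, locally uniformly in $X$ as $r\to0$,

$$
r^{-1/2}\bar\phi(x_0+rX)\to b(x_0)\Phi(X),\qquad\Phi(X)=\operatorname{Re}\big(x\cdot\nu(x_0)+iy\big)^{1/2}. \tag{15}
$$

**Lemma 4.2.** *Assume (11).*

1. *Let $W_k$ solve (6) with coefficient $c_k$ and right hand side $G_k$. If $[G_k]_{\phi_k}$ is bounded and $W_k$ converges in $L^2(D)$, then $W_k/\phi_k$ converges uniformly on $\overline{\Gamma_C}$ to a continuous function.*
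2. *For $g\in L^6(\Omega)^d$, the limit*
$$
(Kg)(x)=\lim_{t\downarrow0}t^{-1/2}\,\tau z_g(x+t\nu(x))
$$
*exists and is continuous on $\Sigma$. If $g_k\to g$ in $V^0$ and $g_k$ is bounded in $L^6$, then $\tau L_k^{-1}g_k/\phi_k$ converges uniformly to a function $\chi_g$ with $b\chi_g=Kg$ on $\Sigma$.*

*Proof.* By interior estimates, $W_k/\phi_k$ converges uniformly on $\overline{\Gamma_C}\times\{r\}$ for each $r\le r_0$. By (10), these values differ from the boundary values by at most $Cr^{\sigma'}$. This proves (1).

For (2), apply (1) to the scalar representatives of $L_k^{-1}g_k$. Passing to the limit in the traces gives $\tau z_g=\chi_g\bar\phi$ on $\Gamma_C$. The claim follows from (15). □

The next proposition is the central step.

**Proposition 4.3.** *Assume (11) and $\sup_k[\nabla q_k]_{\phi_k}<\infty$. Then $a$ and $b$ are continuous and positive on $\Sigma$. For large $k$,*

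$$
\int_{\Gamma_C}\beta_k''\,\phi_k\,(\tau L_k^{-1}h)^2\le C\|h\|\,\|h\|_{V'}\qquad\forall h\in V^0. \tag{16}
$$

*Moreover, in the weak-star sense of measures on $\overline{\Gamma_C}$,*

$$
m_k:=\beta_k''\,\phi_k^3\,\mathrm dx\ \to\ \frac{\pi\,b^3}{6\kappa\,a}\,\mathcal H^{d-2}|_\Sigma. \tag{17}
$$

*Proof. Monotonicity near $\Sigma$.* Let $e$ be a horizontal unit vector. Differentiating (12) shows that $\partial_eU_k$ solves (6) with coefficient $c_k$ and right hand side $\partial_eF_k$. By Lemma 3.4 and $\psi\in C^3$, the quantity $[\partial_eF_k]_{\phi_k}$ is bounded. Lemma 4.2 gives

$$
\chi_k^e:=\partial_ev_k/\phi_k\to\chi^e\quad\text{uniformly on }\overline{\Gamma_C}.
$$

The limit is continuous, it is linear in $e$, and $\partial_e\bar v=\chi^e\bar\phi$.

Let $x_0\in\Sigma$ and $e=\nu(x_0)$. We integrate the last identity along the normal and use (15). This gives

$$
a(x_0)=-\tfrac23\,\chi^e(x_0)\,b(x_0). \tag{18}
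$$

So $a$ is continuous. Since $a>0$, we get $b(x_0)>0$ and $\chi^e(x_0)<0$. Now

$$
\partial_ec_k=\kappa\,\beta_k''\,\phi_k\,\chi_k^e. \tag{19}
$$

In a fixed neighborhood of $x_0$ and for large $k$, it follows that

$$
0\le\beta_k''\phi_k\le-C\,\partial_ec_k. \tag{20}
$$

*The Rellich identity.* Let $W$ solve (6) with $c=c_k$ and $F\in L^2$. As $c_k\in C^1$, the function $W$ is $H^2$ up to $\Gamma'$. Let $\zeta\in C_c^\infty(\mathbb R^d)$ be supported near $x_0$. We test with $\zeta\partial_eW$ and integrate by parts in the direction $e$:

$$
-\int_{\Gamma'}\zeta\,\partial_ec_k\,W^2=\mathcal J(W,\zeta)+\int_{\Gamma'}c_kW^2\partial_e\zeta+2\int_D\zeta F\,\partial_eW, \tag{21}
$$

where

$$
\mathcal J(W,\zeta)=\int_{\{y>0\}}\big(|\nabla W|^2e-2\,\partial_eW\,\nabla W\big)\cdot\nabla\zeta.
$$

Take for $W$ the scalar representative of $L_k^{-1}h$. By (14) and Lemma 3.1,

$$
\|W\|_{H^1(D)}^2+\int c_kW^2\le C\|h\|_{V'}^2,\qquad\|F\|_{L^2(D)}\le C\|h\|.
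$$

Thus (20) and (21) with $\zeta\ge0$ bound the part of the integral in (16) near $x_0$. Finitely many such neighborhoods cover $\Sigma$. On the rest of $\Gamma_C$, we have $\beta_k''\phi_k\le Cc_k$ by Lemma 4.1. This proves (16).

*Identification of the measure.* The same argument with $W=\phi_k$ bounds the mass of $m_k$. Let $m$ be the limit of a subsequence. Away from $\Sigma$ we have $m_k\le Cc_k\phi_k^2\,\mathrm dx$, so $m$ is supported on $\Sigma$ by Lemma 4.1(3). By (19), (21) and the same lemma,

$$
-\kappa\int\zeta\,\chi^e\,\mathrm dm=\mathcal J(\bar\phi,\zeta). \tag{22}
$$

Fix $0\le\zeta\in C_c^\infty(\mathbb R^d)$ and put $\zeta_r=\zeta((\cdot-x_0)/r)$. Denote the left hand side of (15) by $\bar\phi_r$. Scaling gives

$$
\mathcal J(\bar\phi,\zeta_r)=r^{d-2}\mathcal J(\bar\phi_r,\zeta).
$$

For cutoff functions $\xi$ that are even in $y$, both $\bar\phi_r$ and $\Phi$ satisfy $\int\xi|\nabla W|^2=\frac12\int W^2\Delta\xi$. Hence the convergence in (15) is strong in $H^1$ on bounded sets, and $\mathcal J(\bar\phi_r,\zeta)\to b(x_0)^2\mathcal J(\Phi,\zeta)$.

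Let $T=\{x\cdot e=0,\ y=0\}$, and use polar coordinates $(\rho,\theta)$ around $T$, so that $\Phi=\rho^{1/2}\cos(\theta/2)$. The field $|\nabla\Phi|^2e-2\partial_e\Phi\nabla\Phi$ is divergence free in $\{y>0\}$ and has no flux through $\{y=0\}\setminus T$. Its radial component is

$$
\frac{\cos\theta}{4\rho}-\frac{\cos^2(\theta/2)}{2\rho}=-\frac1{4\rho}.
$$

The divergence theorem outside a thin half-cylinder around $T$ gives $\mathcal J(\Phi,\zeta)=\frac\pi4\int_T\zeta\,\mathrm d\mathcal H^{d-2}$. With (18), (22) and the continuity of $\chi^e$, we arrive at

$$
\lim_{r\to0}r^{2-d}\int\zeta_r\,\mathrm dm=\frac{\pi\,b(x_0)^3}{6\kappa\,a(x_0)}\int_T\zeta\,\mathrm d\mathcal H^{d-2}.
$$

So $m$ has the density claimed in (17) at every point of the $C^1$ manifold $\Sigma$. By differentiation of measures this determines $m$, and the whole sequence converges. □

### 4.3. Convergence in operator norm

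For later use we allow a proximal term. For $t\ge-\alpha/2$, we call $q$ a *$t$-stationary point* of $f_\gamma$ if $f_\gamma'(q)+t(q-\bar q)=0$. Equivalently,

$$
q=\frac{\alpha q_D+t\bar q-p}{\alpha+t}. \tag{23}
$$

Ordinary stationary points correspond to $t=0$.

**Theorem 4.4.** *Let $\bar q$ be regular and stationary, and put $K_p=K(\bar u-u_D)$. Then $K$ extends to a compact operator $V^0\to L^2(\Sigma)$, and*

$$
(\bar Hh,h)=\alpha\|h\|^2+\|z_h\|^2-\frac\pi{6\kappa}\int_\Sigma\frac{K_p\,(Kh)^2}a\,\mathrm d\mathcal H^{d-2} \tag{24}
$$

*defines a self-adjoint operator for which $\bar H-\alpha I$ is compact.*

*Let $\gamma_k\to\infty$ and $t_k\ge-\alpha/2$. If $q_k$ is a $t_k$-stationary point of $f_{\gamma_k}$ and $q_k\to\bar q$ in $V^0$, then*

$$
\|H_{\gamma_k}(q_k)-\bar H\|_{\mathcal L(V^0)}\to0.
$$

*Proof.* By Corollary 3.5, Proposition 4.3 applies to the constant sequence $\bar q$. For $h\in L^6$, we pass to the limit in (16) by means of (17) and Lemma 4.2. This gives

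$$
\|Kh\|_{L^2(\Sigma)}^2\le C\|h\|\,\|h\|_{V'}. \tag{25}
$$

The statements on $K$ and $\bar H$ follow.

Now consider the given sequence. The $p_k$ are bounded in $V$, and the coefficients in (23) are bounded uniformly in $t_k$. So (11) holds. The forces $u_k-u_D$ are bounded in $L^6$. Proposition 3.3 applied to the scalar representative of $p_k$, followed by Lemma 3.4, gives $[\nabla p_k]_{\phi_k}\le C$. By (1), Corollary 3.5 and (23), also $[\nabla q_k]_{\phi_k}\le C$. Hence Proposition 4.3 applies to $q_k$.

For $h\in L^6$, Lemma 4.2 and (17) yield

$$
\int_{\Gamma_C}\beta_k''\,\tau p_k\,(\tau L_k^{-1}h)^2=\int\frac{\tau p_k}{\phi_k}\Big(\frac{\tau L_k^{-1}h}{\phi_k}\Big)^2\mathrm dm_k\ \to\ \frac\pi{6\kappa}\int_\Sigma\frac{K_p(Kh)^2}a\,\mathrm d\mathcal H^{d-2}.
$$

With Lemma 4.1(3), the operator $R_k=H_{\gamma_k}(q_k)-\bar H$ therefore satisfies $(R_kh,h)\to0$ for all $h\in L^6$.

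We have $|\tau p_k|\le C\phi_k$. The Cauchy–Schwarz inequality, (16) and (25) thus give

$$
|(R_kh,h)-(R_kh',h')|\le C\|h-h'\|_{V'}^{1/2}\qquad\text{for }\|h\|,\|h'\|\le1.
$$

The unit ball of $V^0$ is precompact in $V'$, and its $L^6$ elements are dense in it. So $(R_kh,h)\to0$ uniformly on this ball. As $R_k$ is self-adjoint, $\|R_k\|\to0$. □

## 5. THE NEWTON MATRIX AND THE PATH

### 5.1. Uniform regularity

After elimination of the control, the linearized optimality system reads

$$
\begin{aligned}
L\dot u+\alpha^{-1}\dot p&=g_1,\\
L\dot p-\dot u+\tau^*\big(\beta_\gamma''(v)\,\tau p\,\tau\dot u\big)&=g_2.
\end{aligned} \tag{26}
$$

This is the function space form of system (25) in [14].

**Corollary 5.1.** *Let $\gamma_k\to\infty$, and let stationary points $q_k$ of $f_{\gamma_k}$ converge in $V^0$ to a regular control $\bar q$. Then $\bar q$ is stationary, and the following statements are equivalent.*

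1. *$\bar H$ is injective.*
2. *For large $k$ and all $(g_1,g_2)\in V^0\times V'$, system (26) at $q_k$ has a unique solution in $V\times V$, and*
$$
\|\dot u\|_V+\|\dot p\|\le C(\|g_1\|+\|g_2\|_{V'})
$$
*with $C$ independent of $k$.*

*In this case, $H_{\gamma_k}(q_k)$ and $\bar H$ have the same finite number of negative eigenvalues for large $k$.*

*Proof.* By (23), condition (11) holds. Lemma 4.1(3) gives $p_k\to\bar p$, so $\bar q$ is stationary.

Write $H_k=H_{\gamma_k}(q_k)$ and substitute $h=g_1-\dot p/\alpha$. By (3), system (26) is equivalent to

$$
H_kh=\alpha g_1-L_k^{-1}g_2,\qquad\dot u=L_k^{-1}h,\qquad\dot p=L_k^{-1}g_2+(H_k-\alpha I)h.
$$

Note that $H_k-\alpha I$ maps into $V$. If $\bar H$ is injective, it is invertible. Theorem 4.4 then bounds $H_k^{-1}$ uniformly, which gives (2), and it gives the claim on the eigenvalues.

Conversely, apply (2) with $g_1=H_kh/\alpha$ and $g_2=0$. This yields $\|h\|\le C\|H_kh\|$, and the inequality passes to the limit. □

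### 5.2. Second order conditions and the path

We say that $f$ has *quadratic growth* at $\bar q$ if $f(q)\ge f(\bar q)+\delta\|q-\bar q\|^2$ in a $V^0$-neighborhood of $\bar q$ for some $\delta>0$.

**Theorem 5.2.** *Let $\bar q$ be regular.*

1. *If $\bar q$ is a local minimizer of (P), then it is stationary and $\bar H$ is positive semidefinite.*
2. *Quadratic growth holds at $\bar q$ if and only if $\bar q$ is stationary and $(\bar Hh,h)>0$ for all $h\ne0$.*
3. *Assume quadratic growth. There are $\rho,\gamma_0>0$ such that, for $\gamma\ge\gamma_0$, the function $f_\gamma$ has exactly one stationary point $q_\gamma$ with $\|q_\gamma-\bar q\|\le\rho$. It minimizes $f_\gamma$ on this ball. The map $\gamma\mapsto q_\gamma$ is $C^1$, it converges to $\bar q$, and $H_\gamma(q_\gamma)$ is coercive uniformly in $\gamma$.*

*Proof.* For $t\ge-\alpha/2$ put $f_{\gamma,t}=f_\gamma+\frac t2\|\cdot-\bar q\|^2$. This function is weakly lower semicontinuous, so it attains its minimum on closed balls.

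*Necessity.* We use Barbu's localization [2]. If $\bar q$ is a local minimizer, take any $t>0$. If quadratic growth holds with a constant $\delta\le\alpha/2$, take $t=-\delta$. Since $f_\gamma\to f$ uniformly on bounded sets, the minimizers of $f_{\gamma,t}$ on a small ball around $\bar q$ converge to $\bar q$ in both cases.

For large $\gamma$ these minimizers are interior. So they are $t$-stationary and satisfy $H_\gamma+tI\ge0$. As in Corollary 5.1, $\bar q$ is stationary. Theorem 4.4 gives $\bar H+tI\ge0$. This proves (1) and one direction of (2).

*An a-priori bound.* Now let $\bar q$ be stationary and $\bar H$ positive definite. As $\bar H-\alpha I$ is compact, $\bar H\ge4\delta I$ for some $\delta\in(0,\alpha/4]$. Arguing by contradiction with Theorem 4.4, we find $\rho$ and $\gamma_0$ such that

$$
H_\gamma(q)\ge3\delta I \tag{27}
$$

whenever $\gamma\ge\gamma_0$, $t\ge-2\delta$, and $q$ is $t$-stationary with $\|q-\bar q\|\le\rho$.

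Fix $\gamma$ and such a point, with parameter $t_0$. The implicit function theorem continues it to a curve $q_t$ of $t$-stationary points with

$$
\frac{\mathrm d}{\mathrm dt}q_t=-(H_\gamma(q_t)+tI)^{-1}(q_t-\bar q).
$$

The function $n(t)=\|q_t-\bar q\|^2$ is nonincreasing. So the curve stays in the ball as $t$ increases, and (27) remains valid. Its derivative is bounded, hence it exists for all $t\ge t_0$.

By (27), $n'\ge-2n/(t+3\delta)$. Thus $(t+3\delta)\|q_t-\bar q\|$ is nondecreasing. The identity $t(q_t-\bar q)=-f_\gamma'(q_t)$ shows that $q_t\to\bar q$ and $t\|q_t-\bar q\|\to\|f_\gamma'(\bar q)\|$ as $t\to\infty$. We conclude

$$
(t_0+3\delta)\,\|q_{t_0}-\bar q\|\le\|f_\gamma'(\bar q)\|. \tag{28}
$$

The right hand side tends to zero as $\gamma\to\infty$, by Lemma 4.1(3) and stationarity. We enlarge $\gamma_0$ so that it is smaller than $\delta\rho$.

*Uniqueness.* Two $t_0$-stationary points in the ball give two such curves. For fixed $\gamma$, the gradient $f_\gamma'$ is Lipschitz near $\bar q$, so the curves coincide for large $t$. The set of parameters where they coincide is closed, and it is open by the implicit function theorem. Hence they coincide at $t_0$.

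*Existence and growth.* Let $t\ge-2\delta$. By the Lagrange multiplier rule, a minimizer of $f_{\gamma,t}$ on the ball is $t'$-stationary for some $t'\ge t$. By (28) it is interior, so it is $t$-stationary. It also tends to $\bar q$ as $\gamma\to\infty$.

For $t=-2\delta$, the limit $\gamma\to\infty$ gives $f(q)-\delta\|q-\bar q\|^2\ge f(\bar q)$ on the ball. This completes (2). For $t=0$ we obtain $q_\gamma$. Its differentiability follows from (27) and the implicit function theorem, because $f_\gamma'(q)$ is $C^1$ in $(\gamma,q)$. □

### 5.3. An example with Hertzian contact

The example shows that Theorem 5.2 covers cases in which (4) fails, and that the integral over $\Sigma$ cannot be omitted.

Let $\mathcal A=\overline{B_R'(0)}\subset\Gamma_C$. On $\mathcal A$ put $\bar\lambda=(R^2-|x|^2)^{1/2}$ and $\ell=(R^2-|x|^2)^{-1/2}$, and extend both by zero. By the classical solutions for the Hertz indenter and the flat punch [8], there are constants $n_0,n_1,n_2$ such that the functions

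$$
G_1=N\bar\lambda-n_0+n_2|x|^2,\qquad G_2=n_1-N\ell
$$

on $\{y=0\}$ vanish on $\mathcal A$ and are positive outside. As $|x|\downarrow R$, they behave like positive multiples of $(|x|-R)^{3/2}$ and $(|x|-R)^{1/2}$, respectively.

Set $\bar q=0$ and $\bar u=-A^{-1}\tau^*\bar\lambda$. The function $\tau\bar u+\kappa N\bar\lambda$ is smooth on $\Gamma$, by the proof of Lemma 3.1. So there is a smooth $\psi$ that equals $\tau\bar u+\kappa G_1$ near $\overline{\Gamma_C}$. With this gap, $\bar u=S(0)$ and $\bar q$ is regular, with constant $a$.

In the same way, we find a smooth traction free field $w$, supported near $\mathcal A$, such that $z=w-A^{-1}\tau^*\ell$ satisfies $\tau z=\kappa G_2$ near $\mathcal A$. Indeed, $w$ and $\partial_yw$ can be prescribed freely on $\Gamma$. Then $z=z_g$ for the smooth force $g=Aw$, and $Kg$ is a positive constant.

For $\theta>0$ choose the data

$$
u_D=\bar u-\theta g,\qquad q_D=\theta z/\alpha.
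$$

Condition (1) holds by Corollary 3.5. The control $\bar q$ is stationary with $\bar p=\theta z$, and

$$
(\bar Hh,h)=\alpha\|h\|^2+\|z_h\|^2-\theta\,\frac{\pi\,Kg}{6\kappa a}\,\|Kh\|_{L^2(\Sigma)}^2.
$$

Since $K$ is compact and nonzero, there is a threshold $\theta_*\in(0,\infty)$ with the following properties.

- For $0<\theta<\theta_*$, the operator $\bar H$ is coercive. The path exists and its Newton matrices are uniformly regular. Nevertheless, (4) fails for all large $\gamma$. Indeed, by Lemma 4.2 and (17), $\beta_\gamma''(v)\,\tau p$ is positive on a nonempty open set. A field with a fixed nonzero normal trace supported in this set can have an arbitrarily small $L^2$ norm.
- For $\theta>\theta_*$, the operator $\bar H$ has a negative eigenvalue. So $\bar q$ is not a local minimizer, although the first two terms in (24) are coercive.

## 6. CONCLUSIONS AND OUTLOOK

At a regular contact set inside a flat face, the operator (24) governs the Newton matrix for large penalty parameters. The sign of the adjoint state enters only through its stress intensity factor on the free boundary. At a minimizer with quadratic growth, the Newton matrix is uniformly regular whatever that sign is. The limit is the same for all penalties satisfying (2).

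Three cases are not covered. We have not treated curved contact boundaries or contact that reaches an edge of the body. Biactive sets with interior points and degenerate free boundary points are excluded, and we do not claim that the examples of [14] satisfy our assumptions. Finally, the results concern the continuous problem. It remains open how finely a mesh must resolve the free boundary, in terms of $\gamma$, for the discrete Hessians to have the same limit.

## APPENDIX A. PROOF OF LEMMA 3.4

Fix $x\in\overline{\Gamma_C}$. For each estimate we find functions $\mathcal E$ and $\mathcal D$ with

$$
\mathcal E(\theta\rho)\le C_0\,\mathcal E(\rho)+C_0\,\theta^{-d/2}\mathcal D(\rho)\qquad(0<\theta\le1,\ \rho\le r_0). \tag{29}
$$

We then use Campanato's iteration. Choosing $\theta$ with $C_0\theta^{1-\sigma}\le\frac12$ gives

$$
r^{1-\sigma}\mathcal E(r)\le C\,\mathcal E(r_0)+C\sup_{r\le\rho\le r_0}\rho^{1-\sigma}\mathcal D(\rho).
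$$

Suppose that $\mathcal E(r_0)\le M$ and $\rho^{1-\sigma}\mathcal D(\rho)\le M\phi(x,\rho)/\rho$. Then (7) yields

$$
r^{2-\sigma}\mathcal E(r)\le CM\phi(x,r). \tag{30}
$$

The function $y$ also satisfies (7), so the argument covers $[\,\cdot\,]_y$.

*First estimate.* With $w^0$ from Lemma 3.1, the field $\tilde w=\partial_ew^0$ solves the Lamé system with force $\partial_eg$ and is traction free on $\Gamma$. Put

$$
\mathcal E(\rho)=\|\nabla^2\tilde w\|_{x,\rho},\qquad\mathcal D(\rho)=\|\nabla g\|_{x,\rho}.
$$

In $Q_\rho(x)$ split $\tilde w=w_1+w_2$. Here $w_1$ solves the system in $Q_{2\rho}(x)$ with force $1_{Q_\rho(x)}\partial_eg$, is traction free on the bottom, and vanishes on the side and top. The local $H^2$ estimate and scaling give $\|\nabla^2w_1\|_{x,\rho}\le C\mathcal D(\rho)$.

The field $w_2$ and its horizontal derivatives solve the homogeneous traction free problem. The equation expresses $\partial_y^2w_2$ through the other second derivatives. Hence

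$$
\sup_{Q_{\rho/2}(x)}|\nabla^2w_2|\le C\|\nabla^2w_2\|_{x,\rho},
$$

and (29) follows. The local $H^3$ estimate bounds $\mathcal E(r_0)$. By (5), $\|\partial_eF\|_{x,r}\le C\mathcal E(2r)$. So (30) and (7) give the claim for $r\le r_0/2$. Larger radii and the $L^2$ norm are covered by Lemma 3.1.

*Second estimate.* The field $\tilde w=w+We_d$ satisfies $\tilde w_d=0$ on $\Gamma'$. Put

$$
\mathcal E(\rho)=\|\nabla\tilde w\|_{x,\rho},\qquad\mathcal D(\rho)=\|\nabla W\|_{x,\rho}+\rho\|g\|_{x,\rho}.
$$

Consider test fields $\xi$ on $Q_\rho(x)$ that vanish on the side and top and have $\xi_d=0$ on the bottom. For these,

$$
\int\mathbb C\varepsilon(\tilde w):\varepsilon(\xi)=\int g\cdot\xi+\int\mathbb C\varepsilon(We_d):\varepsilon(\xi).
$$

Let $w_1$ be the solution of this equation within the test space. Korn's and Poincaré's inequalities give $\|\nabla w_1\|_{x,\rho}\le C\mathcal D(\rho)$.

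Reflect the horizontal components of $w_2=\tilde w-w_1$ evenly and the last component oddly. The result solves the homogeneous Lamé system in the doubled cylinder. Therefore $\sup_{Q_{\rho/2}(x)}|\nabla w_2|\le C\|\nabla w_2\|_{x,\rho}$, and (29) follows. Since $\rho\|g\|_{x,\rho}\le C\|g\|_{L^6}$, estimate (30) gives the claim. □

## REFERENCES

[1] I. Athanasopoulos, L. A. Caffarelli, and S. Salsa. The structure of the free boundary for lower dimensional obstacle problems. *Amer. J. Math.*, 130(2):485–498, 2008.

[2] V. Barbu. *Optimal Control of Variational Inequalities*. Pitman, Boston, 1984.

[3] T. Betz. *Optimal control of two variational inequalities arising in solid mechanics*. PhD thesis, TU Dortmund, 2015.

[4] K. Bogdan, T. Kumagai, and M. Kwaśnicki. Boundary Harnack inequality for Markov processes with jumps. *Trans. Amer. Math. Soc.*, 367:477–517, 2015.

[5] C. Christof and G. Wachsmuth. No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.*, 28, 2018. arXiv:1707.07579.

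[6] C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. *Optimization*, 70, 2021. arXiv:1906.09065.

[7] D. De Silva and O. Savin. Boundary Harnack estimates in slit domains and applications to thin free boundary problems. *Rev. Mat. Iberoam.*, 32, 2016. arXiv:1406.6039.

[8] K. L. Johnson. *Contact Mechanics*. Cambridge University Press, 1985.

[9] K. Kunisch and D. Wachsmuth. Path-following for optimal control of stationary variational inequalities. *Comput. Optim. Appl.*, 51, 2012.

[10] K. Kunisch and D. Wachsmuth. Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. *ESAIM Control Optim. Calc. Var.*, 18(2):520–547, 2012.

[11] C. Meyer, A. Rademacher, and W. Wollner. Adaptive optimal control of the obstacle problem. *SIAM J. Sci. Comput.*, 37(2):A918–A945, 2015.

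[12] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, 22(2):130–185, 1976.

[13] J. T. Oden and N. Kikuchi. *Contact Problems in Elasticity*. SIAM, 1988.

[14] A. Rademacher and K. Rosin. Adaptive optimal control of the Signorini's problem. Preprint No. 571, Fakultät für Mathematik, TU Dortmund, 2017.

[15] J. R. Rice. A path independent integral and the approximate analysis of strain concentration by notches and cracks. *J. Appl. Mech.*, 35:379–386, 1968.

[16] A. Rüland and W. Shi. Higher regularity for the Signorini problem for the homogeneous, isotropic Lamé system. arXiv:2101.00439, 2021.

[17] A. Schiela and D. Wachsmuth. Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. *ESAIM Math. Model. Numer. Anal.*, 47(3):771–787, 2013.

[18] R. Schumann. Regularity for Signorini's problem in linear elasticity. *Manuscripta Math.*, 63:255–291, 1989.

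[19] S. Serfaty and J. Serra. Quantitative stability of the free boundary in the obstacle problem. *Anal. PDE*, 11, 2018.

[20] G. Stampacchia. Problemi al contorno ellittici, con dati discontinui, dotati di soluzioni hölderiane. *Ann. Mat. Pura Appl.*, 51:1–37, 1960.
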